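\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{The Optimal Sum-Rate Gap Between Centralized and Distributed Estimation in Large Symmetric Gaussian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sankar and Poor compared two particular coding schemes, one distributed and one centralized, for state estimation among $K$ agents in a symmetric Gaussian network. Their sum-rates differ by $\half\log K+O(1)$. Here the comparison is made between optimal codes, for any fixed coupling coefficient $h>0$, $h\ne1$, as $K\to\infty$. For local encoding, the minimal centralized sum-rate is determined to within $O(K^{-1/2})$. It lies $\half\log K+O(1)$ below the Gaussian Berger--Tung rate. At the distortions attained by the two original schemes, the gap between the optimal sum-rates converges to an explicit positive constant. For progressive or arbitrarily interactive encoding, the centralized sum-rate and the gap are determined to within $\half\log6+o(1)$ nats. At high distortion, progressive encoding strictly outperforms every local centralized code.
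\end{abstract}

\section{Introduction}

Consider $K$ agents, such as the regional operators of a power grid, whose measurements are coupled through a physical network. The measurement $Y_k$ of agent $k$ contains its own state $X_k$, interference from the other states, and noise. To estimate the states accurately, the agents broadcast compressed data. In a \textit{distributed protocol}, $X_k$ is estimated from the broadcasts and $Y_k$. In a \textit{centralized protocol}, a chief executive officer (CEO) estimates every state from the broadcasts alone.

Building on the two-agent competitive privacy problem of \cite{SKTP}, Sankar and Poor \cite{SP} compared these protocols when both use Gaussian quantization and binning with the same quantization noise. Their main theorem states that the distributed per-agent rate is strictly smaller, and that the two rates merge as $K\to\infty$. Their formulas give a sum-rate gap of $\half\log K+O(1)$. This is a difference of two achievable rates, so it does not determine the gap between optimal codes.

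The main obstacle is the centralized protocol, which is a vector Gaussian CEO problem. The scalar CEO problem is solved \cite{Oohama,PTR}, and interaction in it is studied in \cite{PRT}. The converse method was extended to symmetric sources in \cite{WTV} and to noisy symmetric sources in \cite{WXZC,Zhou}. The bounds of \cite{WXZC,Zhou} are the best we know of for the present model. At normalized distortion $d$, they place the sum-rate of local encoding between $\frac K2\log\frac1d+O(1)$ and $\frac K2\log\frac1d+\log K+O(1)$. They separate because the CEO mostly needs differences of strongly correlated measurements. Structured codes are known to help in computing differences \cite{KM,KP}, and for two Gaussian encoders they come within one bit of the optimum \cite{Wagner}.

We show that neither bound has the right logarithmic term. For a fixed coupling $h\neq1$, the minimal centralized sum-rate with local encoding is
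\[
\frac K2\log\frac1d+\frac12\log\frac{K}{\kappa d}+O(K^{-1/2}),
\]
where $\kappa$ is an explicit constant of the model. Any amount of interaction changes this by only a bounded amount. It follows that, in the comparison of \cite{SP}, the optimal per-agent gap is of order $1/K$ and not $(\log K)/K$. We obtain its exact coefficient for local encoding. The main new ingredient is the converse. Like the theorem they sharpen, our results concern rates; we impose no leakage constraint.

Section \ref{S2} sets up the problem. Section \ref{S3} contains the codes, the comparison and the outer bounds, and Section \ref{S4} notes what remains open.

\section{Preliminaries}\label{S2}

\subsection{Model and Metrics}

As in \cite{SP}, agent $k$ observes the length-$n$ vector
\[
Y_k=X_k+\sqrt h\sum_{l\ne k}X_l+Z_k,
\]
where all entries of the states and noises are independent, with laws $\mathcal N(0,\sigma^2)$ and $\mathcal N(0,1)$, respectively. We fix $\sigma^2>0$ and $h>0$ with $h\ne1$. (For $h=1$ the centralized problem is a scalar CEO problem.) The measurement matrix has eigenvalues $\lambda_0=1+(K-1)\sqrt h$ and $\lambda_1=1-\sqrt h$. Put
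\[
\kappa=\frac{\sigma^2\lambda_1^2}{1+\sigma^2\lambda_1^2}\in(0,1),\qquad
\beta=\frac{\sigma^2(2\sqrt h+(K-2)h)}{1+\sigma^2\lambda_1^2}.
\]
From now on the measurements are divided by $(1+\sigma^2\lambda_1^2)^{1/2}$. Their covariance is then $I+\beta\mathbf 1\mathbf 1^T$, so we may write
\begin{equation}\label{model}
Y_k=W+N_k,
\end{equation}
with independent $W\sim\mathcal N(0,\beta I)$ and $N_k\sim\mathcal N(0,I)$. We write $Y=(Y_1,\dots,Y_K)$, and a bar denotes the average over the $K$ agents.

Logarithms are natural. The entropy $H$, differential entropy $\hh$ and mutual information $I$ of blocks are always divided by $n$. Likewise $\langle T,T'\rangle=\frac1n\E[T\cdot T']$, $\|T\|^2=\langle T,T\rangle$, and $\mmse(T|J)=\|T-\E[T|J]\|^2$. The distortion of state $k$ is $\|X_k-\hat X_k\|^2$. Constants in $O(\cdot)$ depend only on $h$, $\sigma^2$ and a compact subset of $(0,1)$ containing the distortion parameter. They never depend on $n$ or on the code. Throughout, $K$ is sufficiently large.

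\subsection{Communication Protocol}

A code is a finite sequence of broadcasts, in a predetermined order, from finite message sets. Its sum-rate is $1/n$ times the logarithm of the product of their sizes, and $J$ denotes the transcript. We consider three encodings:
i) \textit{local}, in which agent $k$ sends one function $J_k$ of $Y_k$;
ii) \textit{progressive}, in which $J_k$ may also depend on $J_1,\dots,J_{k-1}$; and
iii) \textit{interactive}, in which any number of progressive rounds is allowed.
The first two are those of \cite{SP}.

\begin{definition}
For $\mathrm{enc}\in\{\mathrm{loc},\mathrm{prog},\mathrm{int}\}$, $R^{CEO}_{\mathrm{enc}}(D)$ is the infimum of all $R$ such that, for every $\epsilon>0$, some code of sum-rate at most $R+\epsilon$ has $\mmse(X_k|J)\le D+\epsilon$ for all $k$. The rate $R^{Dist}_{\mathrm{enc}}(D)$ is defined in the same way with $\mmse(X_k|J,Y_k)$.
\end{definition}

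A public random seed does not change these rates. Indeed, by Carath\'eodory's theorem it can be replaced by time-sharing among finitely many of its values. We therefore allow a seed and regard it as part of every message. In converse proofs we \textit{symmetrize} the code by permuting the agents' roles with a uniform permutation included in the seed. This preserves $I(Y;J)$, average distortions and locality, and it makes all expectations invariant under relabeling the agents.

\section{Main Results}\label{S3}

We begin with some known facts and two standard lemmas.

\begin{proposition}\label{facts}
For random vectors in $\mathbb R^n$ with all moments finite, the following hold. They also hold conditionally on a further variable, with all quantities averaged over it.

(a) \cite{GSV,PP} Let $T_t=\sqrt tN+G$, with $G$ standard Gaussian and independent of $N$, and let $C_t=\Cov(N|T_t)$. Then $\frac{d}{dt}I(N;T_t)=\frac1{2n}\E\tr C_t$ and $\frac d{dt}\E\tr C_t=-\E\tr C_t^2$.

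(b) (Entropy power inequality \cite{EK}.) If $T,T'$ are independent and have densities, then $e^{2\hh(T+T')}\ge e^{2\hh(T)}+e^{2\hh(T')}$.

(c) (Logarithmic Sobolev inequality \cite{Gross}.) If $T$ has a smooth positive density $p$ and $\|T\|^2=c$, then
\[
\hh(T)\ge\half\log(2\pi ec)-\frac{\|T+c\nabla\log p(T)\|^2}{2c}.
\]
\end{proposition}

\begin{lemma}\label{trans}
Consider a symmetrized interactive code for (\ref{model}), with any positive variance of $W$. Put $r=I(Y_1;J|W)$, $v=1-e^{-2r}$ and $S_k=\E[N_k|W,J]$.

(a) Given the seed, $\Pr(J=j|Y=y)=\prod_kf_{k,j}(y_k)$. The $N_k$ are independent given $(W,J)$, and $I(Y;J)=Kr+I(W;J)$.

(b) $I(W;J)\ge I(W;J|Y_1)$.

(c) The $S_k$ are orthogonal, and $\|S_k\|^2\le v$.
\end{lemma}

\begin{IEEEproof}
For (a), let $f_{k,j}(y_k)$ be the indicator that every message of agent $k$ in $j$ is the one prescribed by $y_k$ and the preceding messages. The other claims follow from this factorization.

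For (b), each message is a function of the past and of one of $Y_1$ and $(W,Y_2,\dots,Y_K)$. Conditioning on it cannot increase the mutual information between these two. Hence $I(W;Y_1|J)\le I(W,Y_2,\dots,Y_K;Y_1)=I(W;Y_1)$, which is equivalent to (b).

For (c), conditional independence gives $\langle S_j,S_k\rangle=\langle N_j,N_k\rangle=0$ for $j\ne k$. The Gaussian entropy bound gives $1-\|S_k\|^2=\mmse(N_k|W,J)\ge e^{-2r}$.
\end{IEEEproof}

\begin{lemma}\label{sim}
For each $n$, let the agents draw $M_1,\dots,M_K$, not necessarily discrete, by randomized local (respectively progressive) rules. Suppose that, as $n\to\infty$, the distortions obtained from them have limit superior at most $D$, and that $\sum_kI(Y_k;M_k)$ (respectively $\sum_kI(Y_k;M_k|M_1,\dots,M_{k-1})$) has limit superior at most $R$. Then $(R,D)$ is achievable with local (respectively progressive) encoding.
\end{lemma}

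\begin{IEEEproof}
By the strong functional representation lemma and its conditional form \cite{LE}, a channel carrying $i$ nats can be simulated exactly with a public seed and a prefix-free message of mean length $i+O(\log(i+2))$ nats. The overhead here is $o(n)$. Concatenate many independent blocks and cap each agent's total length slightly above its mean. On overflow, use the estimate $0$. The overflow probability vanishes, and so does its contribution to the distortions.
\end{IEEEproof}

\subsection{Distortion}

Diagonalizing the model gives
\begin{equation}\label{est}
\E[X_k|Y]=g_0\bar Y+g_1(Y_k-\bar Y),\qquad g_j=\frac{\sigma^2\lambda_j\sqrt{1+\sigma^2\lambda_1^2}}{1+\sigma^2\lambda_j^2}.
\end{equation}
Thus $g_1^2=\kappa\sigma^2$, $g_0=O(1/K)$, and $\kappa_K\equiv g_1^2/(Kg_0^2\|\bar Y\|^2)=\kappa+O(K^{-2})$. With $D_{\min}=\mmse(X_1|Y)$, define
\[
D(d)=D_{\min}+g_1^2d,\qquad 0<d<1.
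\]
Since $D_{\min}\to(1-\kappa)\sigma^2$, this covers the whole nontrivial range of distortions in the limit.

\textit{Distortion at the CEO}: Let
\[
\delta_0=\frac{\mmse(\bar Y|J)}{\|\bar Y\|^2},\qquad \delta_1=\frac1{K-1}\sum_k\mmse(N_k-\bar N|J).
\]
The errors in estimating the $N_k-\bar N$ sum to zero, so (\ref{est}) gives
\begin{equation}\label{avg}
\frac1K\sum_k\mmse(X_k|J)=D_{\min}+g_1^2\,\frac{\delta_0/\kappa_K+(K-1)\delta_1}{K}.
\end{equation}

\textit{Distortion at an agent}: We have $W=\frac{K\beta}{1+K\beta}\bar Y+$ noise independent of $Y$. Therefore
\begin{equation}\label{agent}
\begin{aligned}
\mmse(X_k|J,Y_k)&=D_{\min}+(g_0-g_1)^2\mmse(\bar Y|J,Y_k),\\
\mmse(W|J,Y_k)&=\tfrac{\beta}{1+K\beta}+\big(\tfrac{K\beta}{1+K\beta}\big)^2\mmse(\bar Y|J,Y_k).
\end{aligned}
\end{equation}
So an agent's distortion is an increasing affine function of its error in estimating $W$.

\textit{The operating points of \cite{SP}}: Both schemes in \cite{SP} use $U_k=Y_k+Q_k$ with independent $Q_k\sim\mathcal N(0,qI)$. The resulting distortions at an agent and at the CEO are
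\[
D_A(q)=\mmse(X_1|Y_1,U_2,\dots,U_K),\qquad D_C(q)=\mmse(X_1|U_1,\dots,U_K).
\]
For $d=q/(1+q)$ the CEO has $\delta_1=d$ and $\delta_0=q/(1+K\beta+q)$. Hence
\begin{equation}\label{DC}
D_C(q)=D(d'),\qquad d'=d(1-1/K)+O(K^{-3}).
\end{equation}

\subsection{Distributed Protocol}

By (\ref{agent}), each agent faces a scalar CEO problem for $W$. The estimate we need is an adaptation of the arguments in \cite{Oohama,PTR}.

\begin{proposition}\label{dist}
Let $q>0$, $u=1/(1+q)$ and $\Gamma=\half\log\big(1+\frac{(K-1)u\beta}{1+\beta}\big)$. For each of the three encodings,
\[
\Gamma\le R^{Dist}_{\mathrm{enc}}(D_A(q))-\frac K2\log\frac1{1-u}\le\frac K{K-1}\Gamma .
\]
\end{proposition}

\begin{IEEEproof}
A random Berger--Tung code \cite{EK} with equal rates $R_1$ is decodable at agent $1$ if, for every nonempty $\mathcal A\subseteq\{2,\dots,K\}$,
\[
|\mathcal A|R_1>\hh(U_{\mathcal A}|U_{\{2,\dots,K\}\setminus\mathcal A},Y_1)-|\mathcal A|\hh(Q_1).
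\]
By the chain rule and exchangeability, the full set is the most restrictive. Its right side is $\frac{K-1}2\log\frac1{1-u}+\Gamma$. The same condition serves every agent, which proves the upper bound.

For the lower bound, symmetrize the code. By (\ref{agent}), distortion at most $D_A(q)$ means that $\hat W=\E[W|Y_1,J]$ satisfies
\[
\|W-\hat W\|^{-2}\ge1/\beta+1+(K-1)u.
\]
Consequently $I(W;J|Y_1)\ge\Gamma$. The vector $\Lambda=\sum_kN_k-W/\beta$ is independent of $(Y,J)$, so $\langle\Lambda,\hat W-W\rangle=1$. In this identity we may replace $\Lambda$ by
\[
\E[\Lambda|W,Y_1,J]=N_1+\sum_{k\ge2}S_k-W/\beta,
\]
whose terms are orthogonal. Cauchy--Schwarz gives $\|W-\hat W\|^{-2}\le1/\beta+1+(K-1)v$, so $v\ge u$. Lemma \ref{trans} now yields $I(Y;J)\ge\frac K2\log\frac1{1-u}+\Gamma$. The sum-rate is at least $I(Y;J)$, and continuity in $u$ removes the slack $\epsilon$ in the definition.
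\end{IEEEproof}

\subsection{Centralized Protocol}\label{codes}

We construct two codes of distortion $D(d)$ and express their sum-rates in terms of
\[
F_K(d)=\frac K2\log\frac1d+\frac12\log\frac K{\kappa d}.
\]
Let $[U]$ denote $\lfloor U/\Delta\rfloor$, clipped entrywise to $\{-L,\dots,L\}$. With $K$ fixed, we let $n\to\infty$, then $L\to\infty$, then $\Delta\to0$. Quantized values are bounded, so decoding errors of vanishing probability do not affect second moments. We use one consequence of the Slepian--Wolf theorem. If $M$ is a random (or random linear) hash of $[U_k]$ at a rate $\rho'>H([U_k]|Y_k)$, then $[U_k]$ is decodable from $(M,Y_k)$, and Fano's inequality gives
\begin{equation}\label{hash}
I(Y_k;M)\le\rho'-H([U_k]|Y_k)+o(1).
\end{equation}

\textit{Describing the average}: In both codes, agent 1 also conveys $U_0=Y_1+Q_0$. The independent Gaussian noise $Q_0$ is chosen so that $\|U_0\|^2=\|\bar Y\|^2/(1-\kappa_Kd)$. This is possible because $\|Y_1\|^2/\|\bar Y\|^2=1+O(1/K)$. Since $\langle\bar Y,U_0\rangle=\|\bar Y\|^2$,
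\begin{equation}\label{coarse}
g_0^2\mmse(\bar Y|U_0)=\frac{g_1^2d}K,\qquad I(Y_1;U_0)=\frac12\log\frac1{\kappa d}+O(1/K).
\end{equation}
Including $U_0$ adds at most $I(Y_1;U_0)$ to the rate in Lemma \ref{sim}.

\textit{Local encoding}: Take $U_k=Y_k+Q_k$ with $q=d/(1-d)$, and a prime $p>\max\{K,4L\}$. As in \cite{KM}, all agents use the same uniformly random matrix $\mathsf P$ over $\mathbb F_p$ and form $M_k=\mathsf P[U_k]$. The error analysis below follows that of common linear codes for subspaces in \cite{Lalitha}.

Let $\mathcal S$ be the space of forms $\sum_kc_k[U_k]$ over $\mathbb F_p$ with $\sum_kc_k=0$. For a subspace $\mathcal T$, let $H(\mathcal T)$ be the joint entropy of its forms, and put $\rho=H(\mathcal S)/(K-1)$. We claim that
\begin{equation}\label{stable}
H(\mathcal T)\ge\rho\dim\mathcal T\quad\text{for all subspaces }\mathcal T\subseteq\mathcal S.
\end{equation}
The function $H(\mathcal T)-\rho\dim\mathcal T$ is submodular, so the sum of two minimizers is a minimizer. The largest minimizer is therefore invariant under permutations of the agents. As $p>K$, a nonzero form in $\mathcal S$ has two unequal coefficients. Subtracting the form with these two coefficients swapped gives a nonzero multiple of some $[U_i]-[U_j]$. Hence the only invariant subspaces are $0$ and $\mathcal S$. The function vanishes on both, which proves (\ref{stable}).

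Give $\mathsf P$ exactly $\lceil n(\rho+3\epsilon)/\log p\rceil$ rows. The CEO knows $\mathsf P\mathsf D$, where $\mathsf D$ has columns $[U_k]-[U_K]$, $k<K$. Call such a matrix typical if, for every $\mathcal T$, the values it assigns to the forms in $\mathcal T$ have probability $e^{-n(H(\mathcal T)\pm\epsilon)}$. Fix a typical $\mathsf D$ and a subspace $\mathcal T$ of codimension $j\ge1$. The number of typical $\mathsf D'$ that agree with $\mathsf D$ exactly on $\mathcal T$ is at most
\[
e^{n(H(\mathcal S)-H(\mathcal T)+2\epsilon)}\le e^{n(j\rho+2\epsilon)}.
\]
For each of them $\mathsf D-\mathsf D'$ has rank $j$, so $\Pr(\mathsf P\mathsf D'=\mathsf P\mathsf D)\le e^{-nj(\rho+3\epsilon)}$. There are finitely many subspaces, so the CEO recovers $\mathsf D$ with probability tending to one. As $p>4L$, it recovers the differences as integers.

The CEO can thus form, to any accuracy,
\[
\hat X_k=g_0\E[\bar Y|U_0]+g_1(1-d)(U_k-\bar U).
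\]
By (\ref{coarse}) and the calculation behind (\ref{avg}), the average distortion is $D(d)$. Time-sharing the sender of $U_0$ makes all $K$ distortions equal.

\textit{Rate computation}: Conditioning on $(Y,[U_K])$ shows that $\rho\ge H([U_1]|Y_1)$, so (\ref{hash}) applies. The covariance of $(U_k-U_K)_{k<K}$ has determinant $K(1+q)^{K-1}$. Add independent uniform dithers to the integer differences and apply the Gaussian entropy bound. In the stated limit this gives
\[
\rho+\log\Delta\le\half\log(2\pi e(1+q))+\frac{\log K}{2(K-1)}+o(1).
\]
Also $H([U_k]|Y_k)+\log\Delta\ge\half\log(2\pi eq)-o(1)$. Lemma \ref{sim} and (\ref{coarse}) now yield
\begin{equation}\label{uploc}
R^{CEO}_{\mathrm{loc}}(D(d))\le\frac K2\log\frac1d+\frac{K\log K}{2(K-1)}+I(Y_1;U_0)=F_K(d)+O\Big(\frac{\log K}K\Big).
\end{equation}

\textit{Progressive encoding}: Suppose $d\ge3/4$. Let $\delta=d-cK^{-3/2}$, with $c$ a large constant. Give $Q_1$ variance $1$, and give $Q_2,\dots,Q_K$ variance $\delta/(1-\delta)$. Agent 1 hashes $[U_1]$ at a rate just above $H([U_1]|Y_2)$. By (\ref{hash}), this costs at most
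\[
I([U_1];Y_1|Y_2)\le I(U_1;Y_1|Y_2)\le\half\log\|U_1-Y_2\|^2=\half\log3
\]
in the limit. Each agent $k\ge2$ decodes $[U_1]$ using $Y_k$, and forms $M_k$ by subtracting $\Delta$ times the decoded value from $U_k$. Then $M_k\to U_k-U_1$ in mean square, and these $K-1$ differences have covariance $(1-\delta)^{-1}I+2\,\mathbf 1\mathbf 1^T$. Their total cost is at most $\hh(M_2,\dots,M_K)-(K-1)\hh(Q_2)$, which in the limit is at most
\[
\frac{K-1}2\log\frac1\delta+\frac12\log\big(1+2(K-1)(1-\delta)\big).
\]

Let a tilde denote the average over agents $2,\dots,K$. For $k\ge2$ the CEO uses $\hat X_k=g_0\E[\bar Y|U_0]+g_1(1-\delta)(U_k-\tilde U)$. Then
\[
\E[X_k|Y]-\hat X_k=g_1\big[N_k-\tilde N-(1-\delta)(U_k-\tilde U)\big]+g_0\big(\bar Y-\E[\bar Y|U_0]\big)+\frac{g_1}K(\tilde N-N_1).
\]
The first term is independent of the other two and has squared norm at most $g_1^2\delta(1-1/K)$. The second has squared norm $g_1^2d/K$, and the third has norm $O(1/K)$. The total is at most $g_1^2[\delta(1-1/K)+d/K+O(K^{-3/2})]$, which is at most $g_1^2d$ for large $c$. For $k=1$ the CEO uses $\half(U_1-\tilde U)$ in place of $(1-\delta)(U_k-\tilde U)$, and the squared norm is $g_1^2(\half+o(1))<g_1^2d$. Adding the costs, we obtain
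\begin{equation}\label{upprog}
R^{CEO}_{\mathrm{prog}}(D(d))\le F_K(d)+\half\log\big(6d(1-d)\big)+O(K^{-1/2}),\qquad d\ge3/4.
\end{equation}

\begin{theorem}\label{T1}
Fix $\sigma^2>0$ and $h>0$ with $h\ne1$. As $K\to\infty$, uniformly for $d$ in compact subsets of $(0,1)$,
\[
R^{CEO}_{\mathrm{loc}}(D(d))=F_K(d)+O(K^{-1/2}).
\]
For $\mathrm{enc}\in\{\mathrm{prog},\mathrm{int}\}$,
\[
\half\log(1-d)-O(K^{-1/2})\le R^{CEO}_{\mathrm{enc}}(D(d))-F_K(d)\le\half\log\min\{1,6(1-d)\}+O(K^{-1/2}).
\]
\end{theorem}

The upper bounds follow from (\ref{uploc}) and (\ref{upprog}). The lower bounds are proved in Section \ref{outer}.

\begin{remark}
For $d>5/6$ and large $K$, one progressive round has a smaller sum-rate than every local code. Thus the sufficiency of local encoding, shown in \cite{SP} for the Gaussian schemes, does not extend to optimal centralized codes.
\end{remark}

\subsection{Distributed vs.\ Centralized}

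Fix $q>0$ and let $d=q/(1+q)$. We require each protocol to meet the distortion that the corresponding scheme of \cite{SP} delivers to its decoder, and we optimize over all codes. The resulting gap is
\[
\mathcal G_{\mathrm{enc}}=R^{CEO}_{\mathrm{enc}}(D_C(q))-R^{Dist}_{\mathrm{enc}}(D_A(q)).
\]
By (\ref{DC}), $F_K(d')=F_K(d)+\half+O(1/K)$. By Proposition \ref{dist},
\[
R^{Dist}_{\mathrm{enc}}(D_A(q))=\frac K2\log\frac1d+\frac12\log\big(K(1-d)\big)+O\Big(\frac{\log K}K\Big).
\]
Combining these with Theorem \ref{T1} gives our counterpart of the main theorem of \cite{SP}.

\begin{theorem}\label{T2}
Fix $\sigma^2,q>0$ and $h>0$ with $h\ne1$, and let $d=q/(1+q)$. As $K\to\infty$,
\[
\mathcal G_{\mathrm{loc}}=\frac12\log\frac{e}{\kappa d(1-d)}+O(K^{-1/2}).
\]
For $\mathrm{enc}\in\{\mathrm{prog},\mathrm{int}\}$,
\[
\frac12\log\frac e{\kappa d}-O(K^{-1/2})\le\mathcal G_{\mathrm{enc}}\le\frac12\log\frac{6e}{\kappa d}+O(K^{-1/2}).
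\]
In all three cases, for large $K$, the optimal centralized per-agent rate strictly exceeds the optimal distributed one, and the difference is $\Theta(1/K)$.
\end{theorem}

\begin{remark}
In our local code, agent $k$ recovers $[U_k]$ and all differences, and hence every $[U_l]$. Since $d'<d$, it attains distortion at most $D_A(q)$. The formula for $\mathcal G_{\mathrm{loc}}$ is therefore unchanged if the centralized code must also deliver $D_A(q)$ to agents that use their own measurements.
\end{remark}

\begin{remark}
The per-agent rates do not merge if both protocols must meet the same distortion $D(d)$. By (\ref{agent}), Proposition \ref{dist} then applies with $(K-1)u=1/d-1+O(1/K)$. The distributed \textit{sum}-rate tends to $\half(\frac1d-1+\log\frac1d)$, while the centralized \textit{per-agent} rate tends to $\half\log\frac1d$.
\end{remark}

\subsection{Outer Bounds}\label{outer}

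We must show that a nearly optimal transcript which describes the differences $N_k-\bar N$ also carries about $\half\log K$ nats about $W$. A bound through $\mmse(W|J)$ cannot show this, because our own codes leave that error of order $\beta$. We instead interpolate between $W$ and a measurement. Given $J$, the path used below is the entropic interpolation of the Schr\"odinger problem, and the orthogonality in the proof is a form of its known conservation of energy (see \cite{Tam}).

\begin{lemma}\label{bridge}
Let $W\sim\mathcal N(0,\tau I)$ and $N\sim\mathcal N(0,I)$ be independent, with $\tau>0$, and let $Y_*=W+N$. Let $J$ consist of an independent seed and a finite-valued variable. Suppose that, given the seed and $(W,Y_*)$, the probability of each value is a function of $W$ times a function of $Y_*$. If $0<\mu<v<1$,
\[
\|\E[N|J]\|^2\ge\mu\quad\text{and}\quad I(Y_*;J|W)\le\half\log\tfrac1{1-v},
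\]
then, with $z=1/\mu-1/v$,
\[
\hh(W|Y_*,J)\le\frac12\log\frac{2\pi e\,z}{1+z}.
\]
\end{lemma}

\begin{IEEEproof}
For $0<s<1$ let $\xi_s=W+sN+\sqrt{s(1-s)}\,G$, where $G$ is standard Gaussian and independent of everything else. The vectors $W$, $\xi_s-W$ and $Y_*-\xi_s$ are independent, with variances $\tau$, $s$ and $1-s$. So $W-\xi_s-Y_*$ is a Markov chain, and by the product assumption it remains one given $J$. Define
\[
a_s=\frac{\E[\xi_s-W|\xi_s,J]}s,\qquad b_s=\frac{\E[Y_*-\xi_s|\xi_s,J]}{1-s},
\]
and put $A(s)=\|a_s\|^2$ and $B(s)=\|b_s\|^2$. The conditional Markov property gives
\[
s(1-s)\langle a_s,b_s\rangle=\langle\xi_s-W,Y_*-\xi_s\rangle=0.
\]
Moreover $\E[a_s|J]=\E[b_s|J]=\hat N$, where $\hat N=\E[N|J]$. Bessel's inequality for $\hat N$ and the orthogonal pair $a_s,b_s$ reads $\|\hat N\|^2\ge\|\hat N\|^4(1/A+1/B)$. Hence
\begin{equation}\label{bessel}
\frac1{A(s)}+\frac1{B(s)}\le\frac1\mu.
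\end{equation}

The Markov property also gives
\begin{equation}\label{mm}
\begin{aligned}
\mmse(N|W,\xi_s,J)&=\mmse(Y_*|\xi_s,J)=1-s-(1-s)^2B(s),\\
\mmse(N|Y_*,\xi_s,J)&=\mmse(W|\xi_s,J)=s-s^2A(s).
\end{aligned}
\end{equation}
Without $J$, these errors are $1-s$ and $s-s^2/(\tau+s)$. Given $W$, the vector $\xi_s$ is a Gaussian observation of $N$ at signal-to-noise ratio $s/(1-s)$. Given $Y_*$, the ratio is $(1-s)/s$. Apply Proposition \ref{facts}(a) with and without $J$, and subtract:
\begin{equation}\label{ints}
2I(\xi_s;J|W)=\int_0^sB(t)\,dt,\qquad 2I(\xi_s;J|Y_*)=\int_s^1\Big(A(t)-\frac1{\tau+t}\Big)dt.
\end{equation}

Proposition \ref{facts}(b) gives $e^{2\hh(\xi_s|W,J)}\ge2\pi e[s^2(1-v)+s(1-s)]=2\pi e\,s(1-sv)$. With $B_0(s)=v/(1-sv)$, this says that
\begin{equation}\label{major}
\int_0^s(B_0-B)\ge0,\qquad0\le s\le1.
\end{equation}
The function $\Phi(y)=(1/\mu-1/y)^{-1}$ is convex and decreasing for $y>\mu$. By (\ref{bessel}),
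\[
A\ge\Phi(B)\ge\Phi(B_0)+|\Phi'(B_0)|\,(B_0-B).
\]
The weight $|\Phi'(B_0(s))|$ decreases in $s$. Integration by parts and (\ref{major}) then show that the last term has a nonnegative integral over $(0,1)$. Since $\Phi(B_0(s))=1/(z+s)$, we get $\int_0^1A\ge\log(1+1/z)$. Data processing and (\ref{ints}), with $s\to0$, give
\[
2I(W;J|Y_*)\ge\log(1+1/z)-\log(1+1/\tau).
\]
Subtracting this from $2\hh(W|Y_*)=\log\frac{2\pi e\tau}{1+\tau}$ proves the lemma.
\end{IEEEproof}

\begin{lemma}\label{core}
Consider (\ref{model}) with $W\sim\mathcal N(0,\tau I)$, for any $\tau>0$. Let $u$ lie in a fixed compact subset of $(0,1)$. Every interactive code with $\delta_1\le1-u$ satisfies
\begin{equation}\label{cint}
I(Y;J)\ge\frac K2\log\frac1{1-u}+\frac12\log\frac{Ku\tau}{1+\tau}-O(K^{-1/2}).
\end{equation}
If the code is local, then
\begin{equation}\label{cloc}
I(Y;J)\ge\frac K2\log\frac1{1-u}+\frac12\log K-O(K^{-1/2}+\tau^{-1}).
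\end{equation}
The implied constants do not depend on $\tau$.
\end{lemma}

\begin{IEEEproof}
Symmetrize the code, and use the notation of Lemma \ref{trans}. Let $\hat N_k=\E[N_k|J]$ and $E_k=\E[N_k-\bar N|J]$. Symmetry and $\sum_kE_k=0$ give
\[
\langle E_j,E_k\rangle=(1-\delta_1)(\mathbf 1_{j=k}-1/K),\qquad\langle E_k,\E[\bar N|J]\rangle=0.
\]
So every set $\mathcal A$ of $m$ agents satisfies
\begin{equation}\label{block}
\frac1m\Big\|\sum_{k\in\mathcal A}\hat N_k\Big\|^2\ge u\Big(1-\frac mK\Big).
\end{equation}
Also $E_1=\E[S_1-\bar S|J]$ and $\|S_1-\bar S\|^2=(1-1/K)\|S_1\|^2$. Therefore $u\le\|S_1\|^2\le v$.

Define the excess rate $x=K\big(r-\half\log\frac1{1-u}\big)\ge0$. Then $v-u\le2x/K$, and
\begin{equation}\label{split}
I(Y;J)=\frac K2\log\frac1{1-u}+x+I(W;J).
\end{equation}
Both claims hold if $x>\log K$, so assume $x\le\log K$. The implied constants below do not depend on $x$ or $s$.

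\textit{Step 1: the entropy of $W$ given a few measurements.} Let $m=\lceil2/u\rceil$ and $\mathcal A=\{2,\dots,m+1\}$. Apply Lemma \ref{bridge} to $\sqrt m\,W$ and $Y_*=m^{-1/2}\sum_{k\in\mathcal A}Y_k$. The product assumption follows from Lemma \ref{trans}(a), because $Y_{\mathcal A}$ is independent of $W$ given $Y_*$. The $N_k$ are independent given $(W,J)$, so Proposition \ref{facts}(b) gives $I(Y_*;J|W)\le r$. By (\ref{block}) we may take $\mu=u(1-m/K)$. Then
\[
\frac zm\le\frac1{u(K-m)}+\frac{2x}{Ku^2m}\le\frac{1+x+O(1/K)}{Ku},
\]
and hence
\begin{equation}\label{step1}
\hh(W|Y_{\mathcal A},J)\le\frac12\log\frac{2\pi e}{Ku}+\frac x2+O(1/K).
\end{equation}

\textit{Step 2: the interpolation for one agent.} From now on $\xi_s$, $b_s$, $A$ and $B$ refer to the pair $(W,Y_1)$. For this pair, (\ref{bessel}) holds with $\mu=u(1-1/K)$. Put
\[
\Theta_s=\frac I{1-s}-\frac{\Cov(Y_1|\xi_s,J)}{(1-s)^2},\qquad\eta(s)=\frac1n\E\tr\big[(\Theta_s-B(s)I)^2\big].
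\]
The first line of (\ref{mm}) gives $\frac1n\E\tr\Theta_s=B(s)$. Differentiating that line by Proposition \ref{facts}(a), with $t=s/(1-s)$, gives $B'=\frac1n\E\tr\Theta_s^2=B^2+\eta$. Thus
\[
\omega(s)\equiv\frac1u-s-\frac1{B(s)}\quad\text{satisfies}\quad\omega'=\frac\eta{B^2}\ge0.
\]
Since $\E[b_s|W,J]=S_1$, we have $B\ge u$. So $\omega(s)\ge-s$, and monotonicity gives $\omega\ge0$. It follows that
\[
B(s)-\frac u{1-su}=\frac{uB(s)}{1-su}\,\omega(s)\ge u^2\omega(s).
\]
Integrate this and use $\int_0^1B\le2r$, which is (\ref{major}) at $s=1$. We obtain $\int_0^1\omega\le2x/(Ku^2)$, and so
\begin{equation}\label{omega}
0\le\omega(s)\le\frac{2x}{Ku^2(1-s)}.
\end{equation}
Let $\hat W=\E[W|\xi_s,J]$. By (\ref{mm}), the inequality $1/A+s^2A\ge2s$, and (\ref{bessel}),
\begin{equation}\label{theta}
\|W-\hat W\|^2\le\frac1{A(s)}-s\le\frac1{u(K-1)}+\omega(s)=O\Big(\frac{1+x}{K(1-s)}\Big).
\end{equation}

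\textit{Step 3: removing the conditioning on $Y_{\mathcal A}$.} Given $(\xi_s,J)$, let $\iota(w,y_{\mathcal A})$ be the log-ratio of the joint density of $(W,Y_{\mathcal A})$ to the product of its marginals. By Lemma \ref{trans}(a), $\iota$ equals $w\cdot\sum_{k\in\mathcal A}y_k$ plus a function of $w$ plus a function of $y_{\mathcal A}$. For a conditionally independent copy $(W',Y'_{\mathcal A})$,
\[
\iota(W,Y_{\mathcal A})+\iota(W',Y'_{\mathcal A})-\iota(W,Y'_{\mathcal A})-\iota(W',Y_{\mathcal A})=(W-W')\cdot\sum_{k\in\mathcal A}(Y_k-Y_k').
\]
The mean of $-\iota(W,Y'_{\mathcal A})$ is a relative entropy (the lautum information of \cite{PV}), so it is nonnegative. Taking expectations and using $\E[N_k|W,\xi_s,J]=S_k$ for $k\ne1$, we find
\[
I(W;Y_{\mathcal A}|\xi_s,J)\le\sum_{k\in\mathcal A}\langle W-\hat W,Y_k\rangle=m\|W-\hat W\|^2+\sum_{k\in\mathcal A}\langle W-\hat W,S_k-\hat N_k\rangle.
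\]
Here $\|S_k-\hat N_k\|^2\le v-u(1-1/K)\le(1+2x)/K$. By (\ref{theta}) and Cauchy--Schwarz, the right side is $O\big(\frac{1+x}{K(1-s)}\big)$. Now
\[
\hh(W|\xi_s,J)\le\hh(W|Y_{\mathcal A},J)+I(W;Y_{\mathcal A}|\xi_s,J),
\]
and $\hh(W|\xi_s)=\half\log\frac{2\pi es\tau}{s+\tau}$. With (\ref{step1}), this gives
\begin{equation}\label{key}
I(W;J|\xi_s)\ge\frac12\log\frac{Kus\tau}{s+\tau}-\frac x2-O\Big(\frac{1+x}{K(1-s)}\Big).
\end{equation}

By Lemma \ref{trans}(b) and the Markov properties,
\[
I(W;J)\ge I(W;J|Y_1)=I(W,\xi_s;J|Y_1)\ge I(W;J|\xi_s,Y_1)=I(W;J|\xi_s).
\]
Take $s=1-K^{-1/2}$ in (\ref{key}) and substitute into (\ref{split}). The total coefficient of $x$ is $\half-O(K^{-1/2})\ge0$. This proves (\ref{cint}).

\textit{Step 4: local codes.} Given $W$ and the seed, the messages $J_2,\dots,J_K$ are now independent of $(Y_1,\xi_s)$. Also $W-\xi_s-J_1$ is a Markov chain. Therefore
\begin{equation}\label{chain}
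I(W;J)\ge I(W;J|J_1)=I(W,\xi_s;J|J_1)=I(\xi_s;J|J_1)+I(W;J|\xi_s).
\end{equation}
To bound $I(\xi_s;J|J_1)$, we show that $b_s$ is nearly Gaussian given $J_1$. We use a Hessian as a Stein kernel, as in \cite{Fathi}, together with the smoothing argument of \cite[Prop.~2.4]{LNP}.

For $s\le1/2$, (\ref{omega}) and $x\le\log K$ give $u\le B(s)\le4$. Since $\int_{1/4}^{1/2}\eta/B^2\le\omega(1/2)$, we can fix $s\in[1/4,1/2]$ with $\eta(s)=O(x/K)$. We drop $s$ from the notation.

Let $\psi$ be the convolution of $f_{1,J_1}$ with the $\mathcal N(0,(1-s)I)$ density. For a local code it is determined by $J_1$. Differentiating under the integral shows that $b=\nabla\log\psi(\xi)$ and $\nabla b=-\Theta$. Given $J_1$, the density of $\xi$ is proportional to $\psi(\xi)e^{-|\xi|^2/(2(\tau+s))}$, so its logarithmic gradient is $b-\xi/(\tau+s)$.

Let $\epsilon=K^{-1/2}$ and $T=b+\sqrt\epsilon\,G'$, with $G'$ a fresh standard Gaussian vector. Let $\varphi$ be a smooth compactly supported vector field. Integrating by parts in $\xi$ and in $G'$, with all expectations conditional on $J_1$,
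\begin{align*}
\E[T\cdot\varphi(T)]&=\E\tr\big[(\Theta+\epsilon I)\nabla\varphi(T)\big]+\frac{\E[\xi\cdot\varphi(T)]}{\tau+s}\\
&=(B+\epsilon)\,\E[\operatorname{div}\varphi(T)]+\E[\Xi\cdot\varphi(T)],
\end{align*}
where
\[
\Xi=\frac{(\Theta-BI)G'}{\sqrt\epsilon}+\frac\xi{\tau+s},\qquad\|\Xi\|^2=\frac\eta\epsilon+\frac1{\tau+s}.
\]
Thus the conditional density $p$ of $T$ satisfies $T+(B+\epsilon)\nabla\log p(T)=\E[\Xi|T,J_1]$. Since $\|T\|^2=B+\epsilon$, Proposition \ref{facts}(c) gives
\[
\hh(T|J_1)\ge\half\log\big(2\pi e(B+\epsilon)\big)-O(xK^{-1/2}+\tau^{-1}).
\]
On the other hand $\E[T|J]=\hat N_1$, so by (\ref{block}),
\[
\hh(T|J)\le\half\log\big(2\pi e(B+\epsilon-u(1-1/K))\big).
\]
Using $u/B=1-su-u\omega\le1$, we have
\[
\frac{B+\epsilon-u(1-1/K)}{B+\epsilon}\le su+u\omega+\frac1K+\frac\epsilon u.
\]
Data processing and (\ref{omega}) now give
\[
I(\xi;J|J_1)\ge I(T;J|J_1)\ge\frac12\log\frac1{su}-O\big((1+x)K^{-1/2}+\tau^{-1}\big).
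\]
Add this to (\ref{key}), as in (\ref{chain}). The factors $su$ cancel, leaving
\[
I(W;J)\ge\half\log K-\tfrac x2-O\big((1+x)K^{-1/2}+\tau^{-1}\big).
\]
Substituting into (\ref{split}) proves (\ref{cloc}).
\end{IEEEproof}

\textit{Proof of the lower bounds in Theorem \ref{T1}}: Consider a code whose distortions at the CEO are at most $D(d)$. By (\ref{avg}) and $0\le\delta_0\le1$,
\[
\delta_1\le1-u\equiv d+\frac{d-\delta_0/\kappa_K}{K-1}=d+O(1/K).
\]
Write $W=V+W^\circ$, with independent Gaussian summands of variances $\beta-\tau$ and $\tau=\sqrt K$. Put $Y^\circ_k=W^\circ+N_k$. The sum-rate satisfies
\[
R\ge I(Y;J)=I(V;J)+I(Y^\circ;J,V).
\]

The pair $(J,V)$ is the transcript of a code for $Y^\circ$ with $V$ included in the seed. That code is local if the original one is, and its $\delta_1$ is no larger. Let $\gamma=1$ in the local case and $\gamma=1-d$ otherwise. Lemma \ref{core} and $\log(1+t)\le t$ give
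\[
I(Y^\circ;J,V)\ge\frac K2\log\frac1d+\frac12\Big(\frac{\delta_0}{\kappa d}-1\Big)+\frac12\log(K\gamma)-O(K^{-1/2}).
\]

Next, $V=c\bar Y+$ noise independent of $Y$, where $c=(\beta-\tau)/(\beta+1/K)=1-O(K^{-1/2})$. Hence $\mmse(V|J)=(1-c+c\delta_0)\|V\|^2$, and
\[
I(V;J)\ge-\half\log(\delta_0+1-c).
\]
With $y=(\delta_0+1-c)/(\kappa d)$, the two bounds add up to
\[
R\ge F_K(d)+\half\log\gamma+\half(y-1-\log y)-O(K^{-1/2}).
\]
Finally, $y-1-\log y\ge0$. The error term is uniform in $d$ and $F_K$ is continuous, so the slack $\epsilon$ in the definition of the rates can be sent to zero. \hfill$\blacksquare$

\begin{remark}
The bound (\ref{cint}) also applies with $\tau$ fixed. For uncorrelated targets in positively correlated noise, it supplies the term $\half\log K$ present in the Berger--Tung rate. This reduces the $O(\log K)$ gap left in \cite[Cor.~1, case 4]{Zhou} to $O(1)$.
\end{remark}

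\section{Concluding Remarks}\label{S4}

For the symmetric Gaussian network with $h\ne1$ and many agents, we have found the optimal centralized sum-rate of local encoding up to a vanishing error. At the operating points of \cite{SP}, the distributed protocol keeps a strict advantage when both protocols are optimized, but the advantage in sum-rate is bounded. For progressive and interactive encoding, the constant term is located only within an interval of length at most $\half\log6<0.9$ nats. We leave its exact value open, as well as the exact centralized sum-rate for finite $K$.

\end{document}
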